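# The Price of Acceleration for the Implicit Regularization of the Deep Inverse Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertia reduces the training time of the Deep Inverse Prior from $\sigma^{-2}$ to $\sigma^{-1}$, where $\sigma$ is the smallest singular value of the problem. We determine how much regularization by early stopping can survive this gain. We consider all time-invariant linear momentum methods, continuous or discrete, with arbitrary memory and arbitrary dependence on $\sigma$. For signals of smoothness $\mu$ and noise level $\delta$, we find the critical exponent $\nu_*(\mu)$ for recovery rates $\delta^{2\nu/(2\nu+1)}$ that are uniform in $\sigma$. It equals $\mu$ for $\mu\le1$, $(1+\sqrt{1+8\mu})/4$ for $1\le\mu\le3$, and $\mu/2$ for $\mu\ge3$. Above it, no such method is faster than gradient descent by more than a constant factor, whatever the network. Below it, an algorithm with fractional Hessian damping is fully accelerated. Ordinary Hessian damping reaches exactly $\mu/2$. With the tuning of Buskulic, Fadili and Quéau, no rate survives: on ill-conditioned problems, every point of the trajectory can be almost as far from the signal as the initialization.

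**Keywords:** Deep Inverse Prior, early stopping, momentum, Hessian damping, saturation, lower bounds.

## 1 Introduction

### 1.1 Motivation

The Deep Inverse Prior (DIP) [3] estimates $\bar x\in\mathbb R^n$ from $y=A\bar x+\varepsilon$ by training a network $g:\mathbb R^p\to\mathbb R^n$, whose input is fixed, on the loss
$$f(\theta)=\tfrac12\|Ag(\theta)-y\|^2 .$$
A large network eventually fits the noise. The method is useful because, under gradient descent, it fits the signal first.

Buskulic, Fadili and Quéau [1] replace gradient flow by
$$\ddot\theta+\alpha\dot\theta+\beta\tfrac{d}{dt}\nabla f(\theta)+\nabla f(\theta)=0,\qquad \theta(0)=\theta_0,\quad\dot\theta(0)=0. \tag{DIN}$$
With $J_0$ the Jacobian of $g$ at $\theta_0$, they choose
$$\alpha=\sigma_{\min}(J_0)\,\sigma_{\min}(A),\qquad \beta=1/(2\alpha). \tag{1}$$
They prove that the loss decays like $e^{-c\alpha t}$ instead of $e^{-c\alpha^2t}$, and deduce an accelerated early-stopping time and a recovery bound.

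The noise term in that bound is $\|\varepsilon\|$ divided by a smallest conic singular value of $A$, so it degenerates with the conditioning. In contrast, early-stopped gradient flow on a linear model recovers smooth signals at a rate independent of the conditioning. We ask how far the recovery bound of [1] can be improved in this direction while keeping the acceleration, by a better analysis, a better tuning or a better momentum scheme.

### 1.2 Problem statement

We allow the following class of training methods.

**Definition 1.1.** A *stationary method* is a pair $(h,v)$. Here $h$ is a signed measure on $(0,\infty)$ with finite variation on bounded sets, and $v:[0,\infty)\to[0,1]$ is nondecreasing with $v(2t)\le2v(t)$. Its trajectory solves
$$\theta(t)=\theta_0-\int_{(0,t]}\Big[\nabla f(\theta(t-u))-\big(1-v(t-u)\big)\nabla f(\theta_0)\Big]\,h(du). \tag{2}$$
It is an *iteration* if $h$ is carried by the integers and $v$ is constant on each interval $[j,j+1)$.

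For $v\equiv1$, the weight of a past gradient is an arbitrary function of its age. This covers gradient flow and descent, constant momentum with any number of buffers, and fractional flows. The function $v$ accounts for starting at rest:

- By variation of constants, (DIN) is (2) with $h(du)=\big(\beta e^{-\alpha u}+\int_0^ue^{-\alpha u'}du'\big)du$ and $v(t)=1-e^{-t/\beta}$, where $v\equiv1$ if $\beta=0$.
- At constant step size, the algorithm of [1] reads
$$\theta_{t+1}=\theta_t+a(\theta_t-\theta_{t-1})-b\big(\nabla f(\theta_t)-\nabla f(\theta_{t-1})\big)-\eta\nabla f(\theta_t),\qquad\theta_{-1}=\theta_0 .$$
It is the iteration with $\sum_jh(\{j\})z^j=\frac{z(\eta+b-bz)}{(1-z)(1-az)}$ and $v(t)=1-\big(\frac b{\eta+b}\big)^{\lfloor t\rfloor+1}$.

As in (1), the method may depend on the conditioning. It may also depend on the smoothness of the signal. Only the stopping time is adapted to the noise level.

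### 1.3 General notations

We write $J$ for the Jacobian of $g$, $x(t)=g(\theta(t))$, $x_0=g(\theta_0)$ and $G=J_0^\top A^\top AJ_0$. The pseudo-inverse of $A$ is $A^+$, and $\sigma_{\min}$ is the smallest nonzero singular value. The *linearized network* is $g^{\rm lin}(\theta)=x_0+J_0(\theta-\theta_0)$, and its loss is $f^{\rm lin}$. Convolution on $[0,\infty)$ is denoted by $*$, and $\hat q(s)=\int_0^\infty e^{-st}q(t)\,dt$. Positive constants $c,C$ may change from line to line. Finally,
$$\nu_*(\mu)=\begin{cases}\mu,&0<\mu\le1,\\[2pt] \tfrac14\big(1+\sqrt{1+8\mu}\big),&1\le\mu\le3,\\[2pt] \mu/2,&\mu\ge3.\end{cases}$$
For $\mu\ge1$, this is the solution $\nu\ge1$ of $\nu\min(2\nu-1,2)=\mu$.

### 1.4 Contributions

Write the recovery rate as $\delta^{2\nu/(2\nu+1)}$, so that $\nu=\mu$ is the optimal order. The exponents compatible with a training time $O(1/\sigma)$ are as follows.

| Training method | Attainable exponents | Reference |
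|---|---|---|
| (DIN) with the tuning (1) | none | Theorem 3.6 |
| (DIN) with any $\alpha,\beta$ | $\nu\le\mu/2$ | Theorem 3.5 |
| Any stationary iteration | $\nu\le\nu_*(\mu)$ and $\nu<\mu$ | Theorems 3.3 and 4.1 |
| Time-dependent coefficients | $\nu\le\mu$ | known [8, 9, 11] |

The main result is the lower bound in the third line. As soon as $\nu>\nu_*(\mu)$, the training time is at least $c\sigma^{-2}$, so no intermediate speed-up is possible. This applies to networks of any width and depth (Corollary 3.4).

## 2 Prior Work

**Guarantees for the DIP.** Convergence and recovery bounds were proved in [2] for gradient flow and in [1] for inertial training. Neither contains lower bounds. Early stopping of untrained convolutional networks under gradient descent is analyzed in [6, 7]. As there, we pass between a network and its linearization by a lazy-training argument [5].

**Accelerated iterative regularization.** Landweber iteration is order-optimal for every $\mu$. Semi-iterative methods reach the same order in the square root of the number of steps [8, 9], and so does Nesterov's scheme with suitable parameters [10, 11]. These accelerated methods have time-dependent coefficients. The heavy-ball flow with fixed friction is also order-optimal [12, 13]. Those results do not give constants that are uniform as the friction tends to zero, which is the limit that acceleration requires.

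**Stationary methods with memory.** The closest works are those of Zhang and Hofmann [14] and Yarotsky [16]. In [14], fractional flows of order in $(1,2)$ are shown to accelerate regularization under restricted smoothness. Yarotsky and Velikanov [15] show that a fixed method with finite memory does not improve the power-law rates of gradient descent, and [16] constructs infinite-memory methods that almost double the exponent.

We use the viewpoint of [16], in which a method is a holomorphic function that must avoid the spectrum. The link between the growth of such a function and its phase goes back to Bode [17]. I know of no earlier lower bound on recovery that covers infinite memory and conditioning-dependent tuning, and of no earlier appearance of $\nu_*$.

## 3 Continuous-time Setting

Iterations are piecewise constant solutions of (2), so the general results of this section include them. We assume the following.

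> **A-1.** $g$ is $C^1$ with a locally Lipschitz Jacobian.
>
> **A-2.** $\|J_0\|=1$, $\|A\|\le1$, the nonzero singular values of $AJ_0$ lie in $[\sigma,1]$, and $\varepsilon\in\operatorname{ran}(AJ_0)$.
>
> **A-3.** $\bar x=x_0+J_0G^\mu w$ for some $w$, where $\mu>0$ is fixed.

All networks in [1] satisfy A-1, and the norm conditions in A-2 are a normalization. When $J_0J_0^\top=I$, A-3 is the classical source condition $\bar x-x_0\in\operatorname{ran}(A^\top A)^\mu$.

### 3.1 Well-Posedness and Filters

**Lemma 3.1.** *Fix $T,L>0$ and a finite measure dominating $|h|$ on $(0,T]$. There is a constant $C$, depending only on these, with the following property. Let $\|A\|,\|J_0\|\le L$ and $\rho=\|y-Ax_0\|$. Suppose that $J$ is $M$-Lipschitz on $\mathbb B(\theta_0,C\rho)$ and that $CM\rho\le1$. Then (2) has a unique bounded solution on $[0,T]$. Moreover $\theta(t)$, $x(t)$ and $\nabla f(\theta(t))$ are within $CM\rho^2$ of their counterparts for $g^{\rm lin}$.*

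*Proof.* Consider a ball around $\theta_0$ of radius $R\ge\rho$, with $MR\le1$, on which $J$ is $M$-Lipschitz. For some $L'=L'(L)$, both $\nabla f$ and $\nabla f^{\rm lin}$ are $L'$-Lipschitz on this ball, and
$$\|\nabla f-\nabla f^{\rm lin}\|+\|g-g^{\rm lin}\|\le L'MR^2. \tag{3}$$
Compose both gradients with the projection onto the ball. Choose $a$ with $L'\int_{(0,T]}e^{-au}|h|(du)\le\frac12$. In both cases, the right side of (2) is a $\frac12$-contraction for the norm $\sup_te^{-at}\|\theta(t)\|$.

Each contraction moves the constant path $\theta_0$ by $O(\rho)$. Its fixed point therefore stays within $C_1\rho$ of $\theta_0$, with $C_1\ge1$ independent of $R$. Take $R=C_1\rho$, so that the projection is inactive. By (3), the two fixed points differ by $O(M\rho^2)$, and so do the outputs and the gradients. Uniqueness follows from the same argument on a larger ball. ∎

For $\lambda>0$, define the *filter* $q_\lambda$ and the *residual* $r_\lambda$ by
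$$q_\lambda=\lambda\,h*(v-q_\lambda),\qquad r_\lambda=1-q_\lambda. \tag{4}$$
Diagonalizing $G$ shows that, for the linearized network,
$$x(t)-\bar x=J_0\big[-r_G(t)\,G^\mu w+q_G(t)\,(AJ_0)^+\varepsilon\big]. \tag{5}$$
The first term is the approximation error and the second is the propagated noise.

**Definition 3.2.** Let $\nu>0$ and $K\ge1$. A method is *$(\nu,K)$-regularizing on $[\sigma^2,1]$* if for every $\delta\in(0,1]$ there is a time $t_\delta$ such that, for all $\lambda\in[\sigma^2,1]$,
$$\lambda^\mu|r_\lambda(t)|\le K\delta^{\frac{2\nu}{2\nu+1}}\quad(t\ge t_\delta),\qquad\quad \delta\lambda^{-1/2}|q_\lambda(t)|\le K\delta^{\frac{2\nu}{2\nu+1}}\quad(t\le t_\delta).$$
Its *training time* is
$$T_\sigma=\inf\big\{t:\ |r_\lambda(u)|\le\tfrac12\ \text{ for all }u\ge t,\ \lambda\in[\sigma^2,1]\big\}.$$

Thus the signal is fitted from time $t_\delta$ on, and the noise is harmless up to time $t_\delta$. After time $T_\sigma$, the linearized loss stays below a quarter of its initial value on every problem satisfying A-2.

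A continuous dynamic can be sped up by a change of clock, so the meaningful quantity is $T_\sigma/T_1$. Every iteration has $T_1\ge1$. Gradient flow is $(\mu,K)$-regularizing with $K=K(\mu)$, and it has $T_\sigma/T_1=\sigma^{-2}$.

### 3.2 Lower Bounds

**Theorem 3.3.** *Let $\sigma\in(0,1]$, and let a stationary method be $(\nu,K)$-regularizing on $[\sigma^2,1]$. There are constants $c,\kappa>0$, depending only on $\mu,\nu,K$, such that:*

1. *if $\nu>\nu_*(\mu)$, then $T_\sigma\ge c\,\sigma^{-2}\,T_1$;*
2. *if $\nu=\mu$, then $T_\sigma\ge c\,\sigma^{-1-\kappa}\,T_1$.*

*Proof.* See Section 3.5.1. ∎

The second item settles the endpoint left open by the first when $\mu\le1$. Both transfer to every network.

**Corollary 3.4.** *Let $g$ satisfy A-1 with $\|J_0\|=1$, and train it with a stationary method. Suppose there are a nonincreasing $B$ and a nondecreasing $N$ such that, for each $A$ as in A-2 and each $t$,*
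$$\|x(t)-\bar x\|\le B(t)\|w\|+N(t)\|\varepsilon\|$$
*for all sufficiently small $w,\varepsilon$. Suppose also that $\inf_t\big(B(t)+\delta N(t)\big)<K\delta^{2\nu/(2\nu+1)}$ for all $\delta\in(0,1]$.*

*Then the method is $(\nu,K)$-regularizing. If $\nu>\nu_*(\mu)$, there are a problem satisfying A-2 and A-3 and a time $t\ge c\sigma^{-2}T_1$ with $f(\theta(t))>f(\theta_0)/4$.*

*Proof.* Take a unit vector $e$ with $J_0J_0^\top e=e$, and let $A=\sqrt\lambda\,e^\top$. Use first $(w,\varepsilon)=(\rho J_0^\top e,0)$ and then $(w,\varepsilon)=(0,\rho)$, and let $\rho\to0$. Lemma 3.1 and (5) give
$$\lambda^\mu|r_\lambda(t)|\le B(t),\qquad\lambda^{-1/2}|q_\lambda(t)|\le N(t).$$
This proves the first claim. On the same problems, $f(\theta(t))/f(\theta_0)\to r_\lambda(t)^2$, so Theorem 3.3 gives the second. ∎

For (DIN) itself the threshold is $\mu/2$.

**Theorem 3.5.** *Let $\sigma\in(0,1]$.*

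1. *With $\alpha=\sigma/2$ and $\beta=1$, (DIN) is $(\mu/2,K)$-regularizing on $[\sigma^2,1]$ with $K=K(\mu)$, and $|r_\lambda(t)|\le2e^{-\sigma t/4}$ there.*
2. *If (DIN) with some $\alpha,\beta\ge0$ is $(\nu,K)$-regularizing on $[\sigma^2,1]$ with $\nu>\mu/2$, then $T_\sigma\ge c(\mu,\nu,K)\,\sigma^{-2}$.*

*Proof.* See Section 3.5.2. ∎

### 3.3 Discussion and consequences

**Origin of the exponent.** The following informal picture guides the proofs. Under an accelerated method, the mode $\lambda$ oscillates at frequency $\sqrt\lambda$, and the noise is amplified by a factor $t$. If the mode is damped at rate $\lambda^{(1+\gamma)/2}$, the approximation error is at least $t^{-2\mu/(1+\gamma)}$.

Hessian damping has $\gamma=1$. A smaller $\gamma$ requires a long memory, which leaves a tail $t^{-2-\gamma}$ even in the best-conditioned modes. The two effects balance when $(1+\gamma)(2+\gamma)=2\mu$. This gives the middle branch of $\nu_*$.

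**Scope.** Corollary 3.4 uses only data close to $Ax_0$. When $J_0$ is onto, such data satisfy the initialization condition of [1], so strengthening that condition does not avoid the obstruction.

Theorem 3.3 concerns bounds of the usual form, with a decreasing approximation term and an increasing noise term. It does not address methods that are accurate only at isolated times. It also leaves out dampings tuned to the noise level, and time-dependent or adaptive coefficients such as those of Adam or of an active line search. For time-dependent coefficients its conclusion is false [9, 11].

### 3.4 Wide Two-Layer DIP Network

For the tuning (1), we can bound the error on individual problems and for every stopping rule. As in [1], let $g=k^{-1/2}V\phi(Wu)$ with both layers trained, where:

- $\|u\|=1$, and $W(0)$ has independent standard Gaussian entries;
- $V(0)$ is independent of $W(0)$ and $u$, and has independent, centered, uniformly bounded entries of unit variance;
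- $\phi\not\equiv0$ has a bounded Lipschitz derivative.

No normalization of $A$ is needed here.

**Theorem 3.6.** *Fix $A$, a vector $z$ and $\varepsilon\in\operatorname{ran}A$, and let $\bar x=x_0+A^\top z$. Assume that $S=\|A^\top z\|$ and $Z=\|A^+\varepsilon\|$ are positive and that $\|z\|\|\varepsilon\|\le S^2$. With probability tending to one as $k\to\infty$, the whole trajectory of (DIN) with the tuning (1) satisfies*
$$\|x(t)-\bar x\|\ \ge\ \Big(1-15\sqrt{S/Z}\Big)\,\|x_0-\bar x\| .$$

*Proof.* See Section 3.5.3. ∎

So whenever the unregularized solution is dominated by noise, even an oracle stopping rule gains almost nothing over not training. For example, take $A=\operatorname{diag}(1,\sigma)$, $z=(1,0)$ and $\varepsilon=(0,\sqrt\sigma)$. The error never falls below $1-15\sigma^{1/4}$, although the noise tends to zero with $\sigma$ and the signal lies in the top mode. In the same wide limit, early-stopped gradient flow reaches the error $2\sqrt{\|z\|\|\varepsilon\|}=2\sigma^{1/4}$.

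This does not contradict [1], whose early-stopping bound is in observation space. The tuning (1) makes the dynamic Newton-like: all modes are fitted on the same time scale $1/\alpha$, so the signal no longer comes before the noise.

### 3.5 Proofs

#### 3.5.1 Proof of Theorem 3.3

Constants depend only on $\mu,\nu,K$. Since $T_\sigma\ge T_1$, we may assume that $\sigma$ is smaller than any such constant. Put
$$b(t)=\sup_{u\ge t}\ \sup_{\lambda\in[\sigma^2,1]}\lambda^\mu|r_\lambda(u)|,\qquad \bar b(t)=\frac1t\int_0^tb .$$
Both functions are nonincreasing and tend to $0$, and $b\le\bar b$. Since $r_1(0+)=1$, we have $\bar b(0+)\ge1$ and $T_1>0$.

Definition 3.2 with $\delta=1$ gives $|q_\lambda|,|r_\lambda|\le2K\lambda^{-\mu}$. With $\delta=\Lambda^{\nu+1/2}$, it gives for every $\Lambda\in(0,1]$
$$b(t)>K\Lambda^\nu\ \Longrightarrow\ |q_\lambda|\le K\sqrt{\lambda/\Lambda}\ \text{ on }[0,t],\ \text{ for all }\lambda\in[\sigma^2,1]. \tag{6}$$

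Stationarity enters through one identity. For $\operatorname{Re}s>0$, let $F_\lambda=s\hat q_\lambda=1-s\hat r_\lambda$ and $W=s\hat v$. By (4), $q_\lambda*(v-q_1)=\lambda\,q_1*(v-q_\lambda)$. Hence
$$F_\lambda\,(W-F_1+\lambda F_1)=\lambda F_1W. \tag{7}$$
Neither $F_1$ nor $W$ vanishes identically, because $q_\lambda(t)\to1$. With the meromorphic function $\psi=(W-F_1)/F_1$, (7) reads $F_\lambda=\lambda W/(\psi+\lambda)$. Set
$$D=F_1-F_{1/2},\qquad E=2F_{1/2}-F_1,\qquad P=F_1F_{1/2}.$$
Substitution gives
$$\psi=D/E,\qquad W=P/E,\qquad F_\lambda\,(D+\lambda E)=\lambda P. \tag{8}$$
So two well-conditioned modes determine all the others. Note that $D=s\hat d$, where $d=r_{1/2}-r_1$.

For real $s>0$, we have $s\hat b(s)\le2\bar b(1/s)$. Therefore
$$|1-F_1(s)|,\ |1-F_{1/2}(s)|\le2^{\mu+1}\bar b(1/s),\qquad|D(s)|\le2^{\mu+2}\bar b(1/s). \tag{9}$$

The first lemma turns smallness of $D$ into decay of $b$.

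**Lemma 3.7.** *There are $c_0\le\frac1{12}$ and $C_0\ge1$ with the following property. If $s>0$, $\sigma^2\le\ell\le c_0$, $\bar b(1/s)\le c_0$ and $|D(s)|\le2^{\mu+2}\ell$, then*
$$b\big(C_0s^{-1}\log(1/\ell)\big)\le C_0\ell^\nu .$$

*Proof.* Let $\lambda=2^{\mu+2}\ell$ and $\Lambda=36K^2\lambda$. For small $c_0$, we have $\Lambda\le1$, and by (9) both $F_1(s)$ and $F_{1/2}(s)$ lie in $[0.9,1.1]$. Then (8) gives $|F_\lambda(s)|\ge0.81/2.3>\frac13$.

Let $t=C_0s^{-1}\log(1/\ell)$, with $C_0\ge\mu+1$ and $c_0\le1/(12K)$. If $b(t)>K\Lambda^\nu$, then $|q_\lambda|\le\frac16$ on $[0,t]$ by (6). It follows that
$$|F_\lambda(s)|\le\tfrac16+2K\lambda^{-\mu}e^{-st}\le\tfrac16+2K\ell\le\tfrac13,$$
a contradiction. Hence $b(t)\le K\Lambda^\nu\le C_0\ell^\nu$ for $C_0$ large enough. ∎

When $\nu>1$, this estimate can be iterated.

**Lemma 3.8.** *Let $\nu>1$. There are constants $a_0\in(1,2)$ and $t_*,C>0$ such that, after a rescaling of time, $T_1\le1$, $\bar b(1)\le c_0$, and*
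$$b(t)\le C\big((1+t)^{-a_0}+\sigma^{2a_0}\big)\quad(t\ge0),\qquad\quad|q_\lambda(t)|\le C\sqrt\lambda\quad(t\le t_*,\ \lambda\in[\sigma^2,1]).$$

*Proof.* Choose $\zeta\in(0,1)$ with $a:=\nu(1-\zeta)/(1+\zeta)^2>1$. Choose $\ell_0\le c_0$ such that
$$C_0\ell^{1+\zeta}\log(1/\ell)+C_0\ell^\nu\le\ell^{1+\zeta(1-\zeta)}\qquad(0<\ell\le\ell_0). \tag{10}$$
We may assume $\sigma^2\le\ell_0$. Rescaling time preserves Definitions 1.1 and 3.2, so we can arrange that $\bar b(1)=\ell_0$. Then $T_1\le1$.

Let $t_*=\ell_0/(4K)$. Since $\ell_0\le2Kt_*+b(t_*)$, we have $b(t_*)\ge\ell_0/2$. Now (6) gives the bound on $q_\lambda$.

Define $t_0=1$, $t_{j+1}=t_j\ell_j^{-\zeta}$ and $\ell_{j+1}=\ell_j^{1+\zeta(1-\zeta)}$, so that $\ell_j=\ell_0t_j^{-(1-\zeta)}$. Suppose that $\bar b(t_j)\le\ell_j$ and $\ell_j\ge\sigma^2$. Let $L=C_0\log(1/\ell_j)$, which satisfies $1\le L\le\ell_j^{-\zeta}$ by (10). Lemma 3.7 and (9) give $b(Lt_j)\le C_0\ell_j^\nu$. Therefore
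$$\bar b(t_{j+1})\le\frac{Lt_j}{t_{j+1}}\,\bar b(t_j)+b(Lt_j)\le\ell_{j+1}.$$
By induction, $b(t_{j+1})\le C_0\ell_j^\nu$ for every $j$ with $\ell_j\ge\sigma^2$.

For such $j$ and $t\in[t_{j+1},t_{j+2}]$, we get
$$b(t)\le C_0\,\ell_{j+2}^{\nu/(1+\zeta)^2}\le C_0t^{-a}.$$
For the last such $j$ and $t\ge t_{j+1}$, we get $b(t)\le C_0\ell_{j+1}^{\nu/(1+\zeta)}\le C_0\sigma^{2a}$. On $[0,t_1]$ we use $b\le2K$. The claim follows with $a_0=\min(a,\frac32)$. ∎

The next lemma describes limits of methods as $\sigma\to0$. Its last assertion says that $\psi$ cannot vanish faster than $s^2$.

**Lemma 3.9.** *Let $(h^j,v^j)$ be stationary methods, and let $b_\infty(t)\to0$ as $t\to\infty$. Suppose that, for each $\lambda\in(0,1]$:*

- *$\limsup_j\sup_t|r^j_\lambda(t)|<\infty$;*
- *$\limsup_j|r_\lambda^j(t)|\le\lambda^{-\mu}b_\infty(t)$ for all $t$;*
- *$|q_\lambda^j|\le C\sqrt\lambda$ on $[0,t_*]$ for large $j$, with $C$ and $t_*>0$ independent of $\lambda$.*

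*Then, along a subsequence, $v^j\to v$ pointwise and $q_\lambda^j\to q_\lambda$ weak-$*$ in $L^\infty$ for every $\lambda$. The limits satisfy (7), (8) and $|r_\lambda|\le\lambda^{-\mu}b_\infty$ a.e. Moreover, $\lim_{s\downarrow0}s^2/\psi(s)$ exists in $[0,\infty)$.*

*Proof.* By Helly's theorem and weak-$*$ compactness, we may assume that $v^j$ and $q^j_1$ converge. The limit $v$ is nondecreasing and satisfies $v(2t)\le2v(t)$. Every cluster point $q_\lambda$ satisfies (7), and it satisfies the stated bound by Fatou's lemma. In particular $F_\lambda\not\equiv0$.

If $W\equiv0$, then (7) would give $F_{1/2}F_1\equiv0$. So $W\not\equiv0$, and (7) determines $F_\lambda$. This proves convergence for every $\lambda$, and (8) follows as before.

The function $W$ is the Laplace transform of the finite positive measure $dv$. It therefore has no zero in some half-disc $\Omega=\{|s|<s_0,\ \operatorname{Re}s>0\}$. On $\Omega$, the function $\chi=1-F_1/W$ is holomorphic, and (7) reads
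$$F_\lambda\,\big(\chi+\lambda(1-\chi)\big)=\lambda(1-\chi)W .$$
If $\chi(s)$ were a negative number, the left side would vanish for some $\lambda\in(0,1)$, while the right side would not. So $\chi$ omits $(-\infty,0)$.

Suppose that $\chi$ has a zero. By the open mapping theorem $\chi\equiv0$, so $q_\lambda=v$ a.e. for all $\lambda$. Letting $\lambda\to0$ gives $v=0$ on $[0,t_*)$. The doubling condition then gives $v\equiv0$, which we have excluded.

Thus $\chi$ omits $(-\infty,0]$, and $\operatorname{Re}\chi^{-1/2}$ is a positive harmonic function on the disc $|s-s_0/2|<s_0/2$. By the Herglotz representation, $s\operatorname{Re}\chi(s)^{-1/2}$ has a finite limit as $s\downarrow0$, proportional to the mass of the representing measure at $0$. Since $\chi$ is real on the real axis and $1/\psi=1/\chi-1$, the last assertion follows. ∎

We now show that a method with $\nu>\nu_*(\mu)$ behaves like gradient flow at low frequencies.

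**Lemma 3.10.** *Let $\mu\ge1$ and $\nu>\nu_*(\mu)$, and rescale time as in Lemma 3.8. There are constants $c_1,s_0>0$ such that, for small $\sigma$,*
$$|D(s)|\ge c_1|s|,\qquad|E(s)|,\,|P(s)|\le2\qquad\text{whenever }\operatorname{Re}s\ge\sigma^2,\ |s|\le s_0 .$$

*Proof.* Let $d_0=\int_0^{\sigma^{-2}}d$. For $\operatorname{Re}s\ge\sigma^2$ and $|s|\le1$, Lemma 3.8 gives $|\hat r_1(s)|,|\hat r_{1/2}(s)|\le C$. Hence $E$ and $P$ are $1+O(|s|)$. It also gives
$$|\hat d(s)-d_0|\le C\int_0^\infty\frac{\min(2,|s|t)}{(1+t)^{a_0}}\,dt+C\sigma^{2a_0-2}\le C|s|^{a_0-1}. \tag{11}$$
So it suffices to bound $|d_0|$ from below for small $\sigma$.

Suppose instead that $\sigma_j\to0$ and $d_0^j\to0$ along a sequence of methods. Apply Lemma 3.9 with $b_\infty=\limsup_jb^j\le C(1+t)^{-a_0}$. In the limit, $d$ is integrable, and $\int_0^\infty d=0$ by (11).

**Step 1: $b_\infty(t)=O(t^{-a})$ for every $a<2\nu$.** Suppose this decay holds for some $a\in(1,2)$. Then
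$$D(s)=s\int_0^\infty(e^{-st}-1)\,d(t)\,dt=O(s^a).$$
For fixed small $s>0$ and all large $j$, Lemma 3.7 applies to the $j$-th method with $\ell=Cs^a$. Hence $b_\infty(Cs^{-1}\log(1/s))\le Cs^{a\nu}$, and the decay holds with every exponent below $a\nu$. Start from $a_0$ and repeat. Since $\nu>1$, we reach every exponent below $2$, and then every exponent below $2\nu$.

**Step 2: expansion of $\psi$.** We have $\nu>1$ and $\nu\min(2\nu-1,2)>\mu$. So we can fix
$$a\in(2,2\nu),\qquad 0<\gamma<\min(1,a-2),\qquad\text{with }(1+\gamma)a>2\mu .$$
By Step 1, $\int t^{1+\gamma'}|d(t)|\,dt<\infty$ for some $\gamma'\in(\gamma,1)$. Also $|e^{-st}-1+st|\le C|st|^{1+\gamma'}$ for $\operatorname{Re}s\ge0$. Let $d_1=-\int t\,d(t)\,dt$. By (8),
$$\psi(s)=d_1s^2+o(|s|^{2+\gamma}),\qquad W(s)=1+O(|s|),$$
uniformly as $s\to0$ in the right half-plane. The last assertion of Lemma 3.9 forces $d_1>0$.

**Step 3: a weakly damped resonance.** Let $\omega\downarrow0$, $\lambda=d_1\omega^2$ and $\tau=\omega^{1+\gamma}$. Put $s=\mathrm i\omega+\tau\xi$, with $\xi$ in a compact subset of the open right half-plane. Then
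$$\psi(s)+\lambda=2\mathrm i\,d_1\omega\tau\xi+o(\omega\tau).$$
Since $\hat r_\lambda=\big(1-\lambda W/(\psi+\lambda)\big)/s$, it follows that
$$\tau\,\hat r_\lambda(\mathrm i\omega+\tau\xi)\to\frac1{2\xi}$$
locally uniformly in $\xi$. The derivatives converge as well. For an integer $m\ge a$, we obtain
$$\tau^{m+1}\big|\hat r_\lambda^{(m)}(\mathrm i\omega+\tau)\big|\to m!/2 .$$
On the other hand, Step 1 bounds the left side by
$$C\tau^{m+1}\lambda^{-\mu}\int_0^\infty t^{m-a}e^{-\tau t}\,dt=O\big(\omega^{(1+\gamma)a-2\mu}\big),$$
which tends to $0$. This is a contradiction. ∎

*Proof of Theorem 3.3(1).* Suppose first that $\mu<1$, so that $\nu>\mu$. Take $\lambda=\sigma^2$ and $\delta=(4K^2\sigma^2)^{\nu+1/2}$. At time $t_\delta$,
$$1=q_\lambda+r_\lambda\le\tfrac12+C\sigma^{2(\nu-\mu)}.$$
So $\sigma$ is bounded below, and there is nothing to prove.

Now let $\mu\ge1$. Rescale time as in Lemma 3.8, and write $q=q_{\sigma^2}$ and $F=F_{\sigma^2}$. By Lemma 3.10 and (8), there is $s_1=C_1\sigma^2$ such that
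$$|F(s)|\le\tfrac14\qquad(\operatorname{Re}s\ge s_1,\ |s|\le s_0). \tag{12}$$
Let $T>\max(T_\sigma,1/\sigma)$. We claim that $s_1T\ge c$, and we may assume $s_1T\le\frac14$. We have $\frac12\le q\le\frac32$ after time $T$. It remains to control
$$Q(s)=\int_0^Te^{-st}q(t)\,dt .$$

Let $m=\lceil2\mu\rceil$. The function $\Xi(s)=e^{sT}Q(s)(2-sT)^{-m}$ is bounded and holomorphic on the half-plane $\operatorname{Re}s\le1/T$. On the boundary line, $|2-sT|=|sT|\ge1$, and there are two cases.

- If $|s|\le s_0$, then (12) gives $|Q(s)|\le|F(s)/s|+\frac32T\le2T$.
- If $|s|>s_0$, then $|Q(s)|\le2K\sigma^{-2\mu}T$ and $|sT|^m\ge(s_0/\sigma)^m$.

So $|\Xi|\le CT$ on the line. By the Phragmén–Lindelöf principle, the same bound holds on the half-plane. In particular $|Q(s_1)|\le CT$, and
$$\tfrac14\ge F(s_1)\ge\tfrac12e^{-s_1T}-Cs_1T\ge\tfrac38-Cs_1T .$$
This proves the claim. Thus $\max(T_\sigma,1/\sigma)\ge c\sigma^{-2}$. For small $\sigma$, this gives $T_\sigma\ge c\sigma^{-2}\ge c\sigma^{-2}T_1$. ∎

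*Proof of Theorem 3.3(2).* Let $\nu=\mu$. Taking $\delta=\lambda^{\mu+1/2}$ in Definition 3.2 gives $|r_\lambda|\le2K$. For $\varsigma\in[\sigma,1]$, (6) gives two further facts.

- If $t>T_\varsigma$, then $|q_{\varsigma^2}(t)|\ge\frac12$, so $b(t)\le C\varsigma^{2\mu}$.
- If $t<T_\varsigma$, then $b(t)\ge\varsigma^{2\mu}/2$, so $|q_\lambda(t)|\le C\sqrt\lambda/\varsigma$.

Suppose the claim fails. Then for each $j$ there are a method and a value $\sigma_j$ with $\sigma_j^{1+1/j}T_{\sigma_j}<T_1/j$. Choose $\varsigma_j\in[\sigma_j,1]$ at which $\varsigma^{1+1/j}T_\varsigma$ is at least half of its supremum. Since $T_{\varsigma_j}\le T_{\sigma_j}$, we have $\sigma_j/\varsigma_j\to0$. Also
$$T_{\varsigma\varsigma_j}\le2\varsigma^{-1-1/j}\,T_{\varsigma_j}\qquad(\sigma_j/\varsigma_j\le\varsigma\le1).$$

Replace $h^j$ by $\varsigma_j^2h^j$, which replaces $q_\lambda$ by $q_{\varsigma_j^2\lambda}$, and take $T_{\varsigma_j}$ as the unit of time. Use the first fact at $3\varsigma_j/t$ for $t\ge3$, and the second at $\varsigma_j$. They show that Lemma 3.9 applies with $t_*=\frac12$ and $b_\infty(t)=C\min(1,t^{-2\mu})$. Let $\omega^2=\lim_{s\downarrow0}s^2/\psi(s)$.

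As $\lambda\to0$, the uniformly bounded functions $t\mapsto q_\lambda(t/\sqrt\lambda)$ have a weak-$*$ cluster point $q_*$. It satisfies $|1-q_*(t)|\le Ct^{-2\mu}$ a.e. For $s>0$,
$$s\hat q_*(s)=\lim_{\lambda\to0}F_\lambda(\sqrt\lambda\,s)=W(0)\,\frac{\omega^2}{s^2+\omega^2}.$$
Hence $q_*(t)=W(0)(1-\cos\omega t)$. This function does not tend to $1$, a contradiction. ∎

#### 3.5.2 Proof of Theorem 3.5

For (DIN), let $\alpha_\lambda=\alpha+\beta\lambda$. The residual solves
$$\ddot r_\lambda+\alpha_\lambda\dot r_\lambda+\lambda r_\lambda=0,\qquad r_\lambda(0)=1,\quad\dot r_\lambda(0)=0 .$$
The energy $\dot r_\lambda^2+\lambda r_\lambda^2$ is nonincreasing, so
$$|r_\lambda|\le1,\qquad\dot q_\lambda(t)=\lambda\int_0^te^{-\alpha_\lambda(t-u)}r_\lambda(u)\,du,\qquad|\dot q_\lambda|\le\min\big(\sqrt\lambda,\ \lambda/\alpha_\lambda\big). \tag{13}$$

(1) The damping ratio $\alpha_\lambda/(2\sqrt\lambda)$ is at most $\frac34$. Hence $|r_\lambda(t)|\le2e^{-\sigma t/4-\lambda t/2}$, and so $\lambda^\mu|r_\lambda(t)|\le Ct^{-\mu}$. Also $|q_\lambda(t)|\le\sqrt\lambda\,t$. Take $t_\delta=\delta^{-1/(\mu+1)}$.

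(2) By (13), $T_\sigma\ge\frac12\max(1,\alpha\sigma^{-2})$. So it suffices to exclude a sequence of $(\nu,K)$-regularizing tunings with $\sigma\to0$ and $\alpha\to0$. We may assume that $\beta$ has a limit in $[0,\infty]$.

Suppose that $\beta\to\infty$. By (13), $r_\lambda\ge\frac12$ on $[0,\beta/2]$ for every $\lambda$. In particular $b(\beta/2)\ge\frac12$, and (6) gives $q_\lambda(\beta/2)\le C\sqrt\lambda$. But for fixed $\lambda$, (13) also gives
$$q_\lambda(\beta/2)\ge\frac\lambda{2\alpha_\lambda}\Big(\frac\beta2-\frac1{\alpha_\lambda}\Big)\to\frac14 .$$
These two bounds are incompatible for small $\lambda$.

Suppose that $\beta$ has a finite limit, still denoted by $\beta$. The residuals converge pointwise to those of $\ddot r+\beta\lambda\dot r+\lambda r=0$. For this equation, $q_{\pi^2/t^2}(t)\to2$ as $t\to\infty$. Fix a large $t$, apply (6) with $\Lambda=K^2\pi^2/t^2$, and pass to the limit. This gives
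$$\lambda^\mu|r_\lambda(u)|\le Ct^{-2\nu}\qquad(u\ge t,\ 0<\lambda\le1).$$
Take $\lambda=1/t$. The half-period of this mode is asymptotic to $\pi\sqrt t$, so it has a multiple $u\in[t,2t]$. There $|r_\lambda(u)|=e^{-\beta\lambda u/2}\ge e^{-\beta}$. Hence $t^{-\mu}=O(t^{-2\nu})$, which contradicts $\nu>\mu/2$. ∎

#### 3.5.3 Proof of Theorem 3.6

We may assume $Z>225S$, since otherwise the bound is trivial.

**Step 1: all modes move together.** We claim that, for $\beta=1/(2\alpha)$ and $\lambda\ge\alpha^2$,
$$\tfrac16\min(\alpha t,\tfrac14)^2\le q_\lambda(t)\le2\alpha t. \tag{14}$$
We have $\alpha_\lambda\ge\frac32\alpha$ and $\frac23\alpha\le\lambda/\alpha_\lambda\le2\alpha$, so (13) gives the upper bound. For $\alpha t\le\frac14$, it follows that $r_\lambda\ge\frac12$ and
$$\dot q_\lambda(t)\ge\tfrac\alpha3\big(1-e^{-3\alpha t/2}\big)\ge\alpha^2t/3 .$$
By (13), $q_\lambda$ keeps increasing until the first zero of $r_\lambda$, if there is one. The damping ratio is at least $\sqrt{\alpha\beta}=2^{-1/2}$, so $|r_\lambda|\le e^{-\pi}$ after such a zero. This proves (14).

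**Step 2: the wide limit.** Consider a linear network for which $J_0J_0^\top$ is a positive multiple of $I$. Then
$$x(t)-x_0=Q_t\,(A^\top z+A^+\varepsilon).$$
Here $Q_t$ is a function of $A^\top A$ that vanishes on $\ker A$, and its other eigenvalues satisfy (14). Also $\|I-Q_t\|\le1$.

Suppose that $\|x(t)-\bar x\|\le S$. Then $\|Q_tA^+\varepsilon\|\le2S$, so $\min(\alpha t,\frac14)^2\le12S/Z<\frac1{16}$. Hence $\|Q_t\|\le2\alpha t\le7\sqrt{S/Z}$, and
$$\langle A^\top z,\ x(t)-x_0\rangle\le\|Q_t\|\big(S^2+\|z\|\|\varepsilon\|\big)\le14\sqrt{S/Z}\,S^2 .$$
Projecting $\bar x-x(t)$ onto $A^\top z$ gives $\|x(t)-\bar x\|\ge(1-14\sqrt{S/Z})\,S$. This bound therefore holds at all times.

**Step 3: finite width.** With $W^i$ the rows of $W(0)$ and $V_i$ the columns of $V(0)$,
$$J_0J_0^\top=\frac1k\sum_{i=1}^k\Big(\phi(W^iu)^2I+\phi'(W^iu)^2V_iV_i^\top\Big).$$
This converges in probability to a positive multiple of $I$. On balls of fixed radius around $\theta_0$, the Lipschitz constant of $J$ is $O(nk^{-1/2})$ [1].

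The energy $\mathcal E=f(\theta)+\frac12\|\dot\theta+\beta\nabla f(\theta)\|^2$ of [4] is nonincreasing, because
$$\dot{\mathcal E}=-\alpha\|\dot\theta\|^2-\beta\|\nabla f\|^2-\alpha\beta\langle\dot\theta,\nabla f\rangle\le0 .$$
In the model of Step 2, it tends to $0$. Fix a time $T$ at which $\sqrt{2\mathcal E(T)}<\sigma_{\min}(A)S$ in that model.

Integrating (DIN) gives
$$\dot\theta+\beta\nabla f=\beta\nabla f(\theta_0)-\alpha(\theta-\theta_0)-\int_0^t\nabla f .$$
Use Lemma 3.1 and the continuous dependence of the linearized model on $J_0J_0^\top$. They show that $x(t)-x_0$ and $\mathcal E(t)$ converge in probability to those of Step 2, uniformly on $[0,T]$. This gives the claim for $t\le T$.

For $t\ge T$, with probability tending to one, $\|Ax(t)-y\|\le\sigma_{\min}(A)S$. Then
$$\|x(t)-\bar x\|\ge\big\|A^+(Ax(t)-y)+A^+\varepsilon\big\|\ge Z-S\ge S .\qquad∎$$

## 4 Discrete Setting

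To attain $\nu_*$, we replace the gradient difference in the algorithm of [1] by a Grünwald–Letnikov difference of order $\gamma$. The inertial term remains of order two, unlike in [14]. An exponential weight plays the role of viscous damping.

> **Algorithm 1.** *Input:* $\theta_0$ and $\sigma,\gamma,\eta\in(0,1]$.
>
> Set $\varrho=1-\sigma\sqrt\eta/2$, $\ \lambda_0=\dfrac{(1-\varrho)^2}{\eta\varrho\,(1+(1-\varrho)^\gamma)}$ and $u_{-1}=u_0=0$.
>
> For $t=0,1,\dots$, compute
> $$d_t=\nabla f(\theta_t)-\lambda_0u_t,$$
> $$u_{t+1}=2\varrho u_t-\varrho^2u_{t-1}-\eta\varrho\Big(d_t+\sum_{j=0}^t\binom\gamma j(-\varrho)^jd_{t-j}\Big),\qquad\theta_{t+1}=\theta_0+u_{t+1}.$$

Each step uses one gradient. For $\gamma=1$ the sum has at most two terms, and otherwise it involves all past gradients. This is the stationary iteration with $v\equiv1$ whose weights have the generating function
$$H(z)=\frac{H_0(\varrho z)}{1-\lambda_0H_0(\varrho z)},\qquad H_0(z)=\eta z\,\frac{1+(1-z)^\gamma}{(1-z)^2}.$$
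Note that $\lambda_0=1/H_0(\varrho)\le\sigma^2/2$.

### 4.1 Convergence result

**Theorem 4.1.** *Let $\gamma\in(0,1]$ satisfy $\gamma=1$ or $(1+\gamma)(2+\gamma)\ge2\mu$, and put $\nu=\mu/(1+\gamma)$. There are $\eta,c,C>0$, depending only on $\mu$ and $\gamma$, such that Algorithm 1 has the following properties for every $\sigma\in(0,1]$.*

1. *For $\lambda\in[\sigma^2,1]$ and integers $t\ge1$,*
$$|r_\lambda(t)|\le Ce^{-c\sigma t}\min\big(1,\lambda^{-\mu}t^{-2\nu}\big),\qquad|q_\lambda(t)|\le C\min(1,\lambda t^2).$$
*In particular, the algorithm is $(\nu,K)$-regularizing with $K=K(\mu,\gamma)$ and $t_\delta=\lfloor\delta^{-1/(2\nu+1)}\rfloor$, and $T_\sigma=O(1/\sigma)$.*

2. *Assume A-1 to A-3 with $\|w\|\le1$ and $\|\varepsilon\|\le\delta$, and let $J$ be $M$-Lipschitz on $\mathbb B(\theta_0,C)$. For integers $1\le t\le1/\delta$ with $Mt^3\le c$,*
$$\|x(t)-\bar x\|\le C\big(e^{-c\sigma t}t^{-2\nu}+\delta t+Mt^3\big),$$
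$$\|Ax(t)-y\|\le C\big(e^{-c\sigma t}\|Ax_0-y\|+Mt^3\big).$$

For $\mu>1$, the choice $\gamma=\mu/\nu_*(\mu)-1$ is admissible and gives $\nu=\nu_*(\mu)$. For $\mu\le1$, every $\gamma$ is admissible, so $\nu$ can be arbitrarily close to $\mu$. Together with Theorem 3.3, this gives a complete classification.

**Corollary 4.2.** *The following are equivalent:*

- *there are constants $K,C$ such that, for every $\sigma\in(0,1]$, some stationary iteration is $(\nu,K)$-regularizing on $[\sigma^2,1]$ and has $T_\sigma\le C/\sigma$;*
- *$\nu\le\nu_*(\mu)$ and $\nu<\mu$.*

By item 2 of the theorem, a nonlinear network attains the rate $\delta^{2\nu/(2\nu+1)}$ at time $t_\delta$ as soon as $M\le c\delta^3$. For the normalized two-layer network, this asks for a width $k\gtrsim n^2\delta^{-6}$, which does not depend on $\sigma$.

### 4.2 Proofs

Let $q^0_\lambda$ and $r^0_\lambda$ be the filter and the residual of the iteration with generating function $H_0$ and $v\equiv1$.

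**Lemma 4.3.** *If $\eta$ is small enough in terms of $\gamma$, then for $\lambda\in(0,1]$ and integers $t\ge1$,*
$$|r^0_\lambda(t)|\le C\exp\big(-c\lambda^{(1+\gamma)/2}t\big)+C\sin(\pi\gamma)\min\big(1,\lambda^{-1}t^{-2-\gamma}\big).$$

*Proof.* Put $\ell=\eta\lambda$ and $\zeta=1-z$. By (4),
$$R(z):=\sum_{t\ge0}r^0_\lambda(t)z^t=\frac\zeta{\Delta},\qquad\Delta=\zeta^2+\ell z(1+\zeta^\gamma).$$
We move the contour in Cauchy's formula to the boundary of the disc $|z|<2$ slit along $[1,2]$.

**Poles.** On this domain, $|z(1+\zeta^\gamma)|\le8$. So $|\Delta|\ge|\zeta|^2/2$ when $|\zeta|\ge4\sqrt\ell$. For $\zeta=\sqrt\ell\,\xi$ with $|\xi|\le4$, we have $\Delta/\ell\to\xi^2+1$ as $\ell\to0$, uniformly up to the edges of the slit.

By Rouché's theorem, for small $\eta$ there are exactly two poles $z_\pm$. They are simple, they satisfy $\zeta_\pm=\pm\mathrm i\sqrt\ell\,(1+o(1))$, and the moduli of their residues tend to $\frac12$.

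The equation $\Delta=0$ can be written $z+z^{-1}-2=-\ell(1+\zeta^\gamma)$. Taking imaginary parts gives
$$1-|z_\pm|^{-2}=\ell\,\frac{\operatorname{Im}\zeta_\pm^\gamma}{\operatorname{Im}\zeta_\pm}=\ell^{(1+\gamma)/2}\big(\sin(\pi\gamma/2)+o(1)\big).$$
So the poles contribute at most $C\exp(-c\lambda^{(1+\gamma)/2}t)$.

**Circle.** On $|z|=2$, we have $|R|\le2$. The contribution is at most $2^{1-t}$, which the previous term absorbs.

**Slit.** At $z=1+u$, the estimates above give $|\Delta|\ge c(u^2+\ell)$ on both edges. The two boundary values of $\Delta$ differ in modulus by $2\ell(1+u)u^\gamma\sin(\pi\gamma)$. So the slit contributes at most
$$C\sin(\pi\gamma)\int_0^1\frac{\ell\,u^{1+\gamma}}{(u^2+\ell)^2}\,e^{-ut/2}\,du\le C\sin(\pi\gamma)\min\big(1,\ell^{-1}t^{-2-\gamma}\big).\qquad∎$$

*Proof of Theorem 4.1.*

**Step 1: the method without viscous damping.** Lemma 4.3 gives $|r^0_\lambda|\le C$ and
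$$\lambda^\mu|r^0_\lambda(t)|\le Ct^{-2\mu/(1+\gamma)}+C\sin(\pi\gamma)\,t^{-(2+\gamma)\min(\mu,1)}\le Ct^{-2\nu}.$$
The last inequality uses the assumption on $\gamma$.

As a function of $\lambda$, $q^0_\lambda(t)$ is a polynomial of degree at most $t$. It vanishes at $0$ and is bounded by $C$ on $[0,1]$. Markov's inequality for polynomials gives $|q^0_\lambda(t)|\le C\min(1,\lambda t^2)$.

**Step 2: viscous damping.** Let $\lambda\in[\sigma^2,1]$ and $\lambda'=\lambda-\lambda_0\in[\lambda/2,\lambda]$. The increments of $q_\lambda$ have the generating function
$$\frac{\lambda H(z)}{1+\lambda H(z)}=\frac{\lambda H_0(\varrho z)}{1+\lambda'H_0(\varrho z)}.$$
So the $t$-th increment of $q_\lambda$ is $(\lambda/\lambda')\varrho^t$ times that of $q^0_{\lambda'}$. Setting $z=1$ shows that these increments sum to $1$. Summation by parts gives
$$|r_\lambda(t)|\le4\varrho^t\sup_{u\ge t}|r^0_{\lambda'}(u)|,\qquad|q_\lambda(t)|\le2\max_{u\le t}|q^0_{\lambda'}(u)| .$$
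Together with Step 1 and the inequality $\min(1,\lambda t^2)\le\sqrt\lambda\,t$, this proves item 1.

**Step 3: the nonlinear network.** By (5) and item 1, the linearized network satisfies item 2 with $M=0$. Its iterates satisfy $\|u_t^{\rm lin}\|\le C(1+\delta t)\le C_1$.

Let $e_j=\nabla f(\theta_j)-\nabla f^{\rm lin}(\theta_j)$, and let $p_t(\lambda)$ be the $t$-th coefficient of $H/(1+\lambda H)$. Then
$$u_t-u_t^{\rm lin}=-\sum_{j<t}p_{t-j}(G)\,e_j .$$
For $\lambda\ge\sigma^2$, item 1 gives $|p_t(\lambda)|=|q_\lambda(t)-q_\lambda(t-1)|/\lambda\le Ct^2$.

For $\lambda=0$, note that the $t$-th coefficient of $H_0$ lies in $[0,2\eta t]$. Also $\lambda_0H_0(\varrho z)$ is the generating function of a probability law on the positive integers. The coefficients of $(1-\lambda_0H_0(\varrho z))^{-1}$ are therefore renewal probabilities and lie in $[0,1]$. Hence $|p_t(0)|\le2\eta t^2$, and so $\|p_t(G)\|\le Ct^2$.

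As in (3), $\|e_j\|\le CM$ as long as $\|u_j\|\le C_1+1$. For small $c$, induction on $t$ gives $\|u_t-u_t^{\rm lin}\|\le CMt^3\le1$. Since also $\|g(\theta_t)-g^{\rm lin}(\theta_t)\|\le CM$, item 2 follows. ∎
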